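# Almost Sure Convergence of Hybrid Teams of Learning Automata to Pure Maximal Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the hybrid team of learning automata that Rajaraman and Sastry proposed for noisy optimization over discrete and continuous variables. Their ODE analysis concludes that, under a common payoff, the team approaches a maximal point, which may be mixed. We prove that, with a slowly decreasing step size and $O(\log\log k)$ exploratory plays among the first $k$, the iterates themselves select one tuple of discrete actions with probability one. The payoff may be discontinuous and may have arbitrary ties. If the smoothed payoff has finitely many local maxima for each tuple, the whole state converges almost surely to a single pure maximal point. For finite games with binary reinforcement, power-law step sizes suffice, and we give a necessary and sufficient condition on the exploration.**

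***Index Terms*—Almost sure convergence, common payoff games, concept learning, learning automata, pure Nash equilibria.**

## I. Introduction

A learner often has to maximize a function of discrete and continuous variables from noisy observations of its values. Rajaraman and Sastry [1] assign a finite action set learning automaton (FALA) to each discrete variable and a continuous action set learning automaton (CALA) to each continuous one, combining the models of [2] and [3]. Their main result [1, Theorem 4.1] is that, with a common reinforcement, the team converges to a *maximal point*. At such a point the FALA strategies form a Nash equilibrium and the CALA means form a local maximum.

That theorem concerns an ordinary differential equation (ODE) which approximates the algorithm over finite horizons, so it does not determine the limit of an actual run. It also allows a mixed limit, in which case no value of the discrete variables has been selected. Convergence to a pure point is reported in [1] only as an empirical observation.

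Purity and optimality make opposite demands on the reward-inaction rule used by the FALA's. If the steps decrease slowly, even one automaton can settle on a wrong action [4]. If they are square summable, then in a game with constant payoff the action probabilities are martingales whose limits are mixed with positive probability.

The closest later results that we know rely on nondegeneracy. Hopkins and Posch [5] exclude linearly unstable limits for urn-type reinforcement. Kleinberg, Piliouras, and Tardos [6] obtain pure equilibria for multiplicative updates in almost all congestion games. Héliou, Cohen, and Mertikopoulos [7] prove almost sure convergence to a Nash equilibrium from bandit feedback in generic finite potential games. For continuous variables, the trap avoidance results [8]–[10] require an instability condition at the trap, and [11] treats degenerate traps in one dimension. Search methods that store and compare payoff averages can reach a global optimum [12], [13], but they are algorithms of a different kind, since the automata store no payoffs.

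In this paper we prove that the team of [1] makes a pure and locally optimal choice with probability one, without smoothness or genericity assumptions. We run its update rules in epochs of decreasing step size, and begin each epoch with one exploratory play.

The idea comes from population genetics [14], [15]. An action that receives probability of order $\lambda$ takes over with probability of order one if it is better than the current action, and of order $\lambda$ if the two are tied. Exploration can therefore be frequent enough to find every improvement, yet so rare that ties cause only finitely many changes. The work lies in showing that the team reaches a corner at all, and that this distinction survives the motion of the CALA's.

Section II describes the algorithm. Section III shows that every late epoch ends near a corner. Section IV proves the main results, Theorems 4.1 and 4.2. Section V applies them to concept learning, and Section VI discusses their scope.

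## II. Problem Formulation

The team has $N\ge1$ FALA's and $M\ge0$ CALA's. Its state is $S=(P,\mu,\sigma)$, where $P=(p_1,\dots,p_N)$ lists the action probability vectors and $\mu,\sigma\in\Re^M$. Let $\mathcal K$ be the set of states. Fix $K,\sigma_L>0$ and put $\tau_j=\max(\sigma_j,\sigma_L)$.

At each play the automata choose independently. FALA $i$ draws $a_i$ from $p_i$, and CALA $j$ chooses $x_j=\mu_j+\tau_jz_j$ with $z_j$ standard normal. The environment returns a reinforcement $r$ for $(a,x)$ and a reinforcement $r'$ for $(a,\mu)$. Their means are $F(a,x)$ and $F(a,\mu)$, where $F$ is unknown. The updates are

$$p_i\leftarrow p_i+\lambda r(e_{a_i}-p_i),\tag{2.1}$$

$$\mu_j\leftarrow\mu_j+\lambda\frac{r-r'}{\tau_j}z_j,\qquad \sigma_j\leftarrow\sigma_j+\lambda\frac{r-r'}{\tau_j}(z_j^2-1)-\lambda K(\sigma_j-\sigma_L),\tag{2.2}$$

where $e_q$ is the unit vector of action $q$. We abbreviate them as $S\leftarrow S+\lambda G$.

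*Remark 2.1:* Equation (2.7) of [1] has $r'$ in place of $r$ in (2.1). The ODE analyzed in [1] is the one produced by $r$, because $r'$ would give the FALA's the unsmoothed payoff. We use the version that agrees with that ODE.

Define

$$J(a,\mu,\tau)=E\,F\big(a,(\mu_j+\tau_jz_j)_j\big),\qquad g(P,\mu,\tau)=\sum_aJ(a,\mu,\tau)\prod_ip_{ia_i}.$$

Let $h_{iq}$ be the value of $g$ when $p_i$ is replaced by $e_q$, and put

$$\Delta(S)=\max_{i,q}(h_{iq}-g)\ge0,\qquad m_a(S)=\sum_i(1-p_{ia_i}).$$

We also write $\sigma_L$ for the vector $(\sigma_L,\dots,\sigma_L)$.

*Definition 2.1 ([1]):* A state is a *corner* if $m_a=0$ for some $a$. It is a *pure maximal point* if, in addition, $\Delta=0$ and $\mu$ is a local maximum of $J(a,\cdot,\tau)$.

Epoch $n$ uses the step size $\lambda_n=2^{-n}$ and lasts $T_n$ plays. We require that $T_n$ be a multiple of $2^n$ and that

$$\lambda_n\log T_n\to0,\qquad \lambda_n^\beta\log T_n\to\infty\quad\text{for every }\beta<1.\tag{2.3}$$

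One choice, valid for all games, is $T_n=2^n\lceil\exp(2^n/n)\rceil$.

The first play of each epoch is a *trial*. At a trial the FALA's choose by any rule that gives each action of each FALA a conditional probability at least a fixed positive constant. For example, each may choose uniformly, which needs no communication. The updates are unchanged at a trial. By (2.3), the first $k$ plays contain $O(\log\log k)$ trials.

## III. Analysis of the Algorithm

We first construct a Lyapunov function and show that the iterates approach one connected set of equilibria. We then show that the sampling noise moves the state along this set at a cost small enough for (2.3), which forces the team into a corner. We make the following assumptions.

B1) The reinforcements lie in $[0,1]$. Given the past and the current choices, their joint law depends only on $(a,x,\mu)$.

B2) Each $F(a,\cdot)$ is Borel measurable, vanishes outside a cube centered at the origin, and is not zero almost everywhere. For $M=0$ this means $F(a)>0$.

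The letters $c,C$ denote positive constants, independent of $\lambda$, which may change from line to line. Estimates are for sufficiently small $\lambda$. We often use Lévy's form of the Borel–Cantelli lemma: almost surely, adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum. We also use two geometric facts.

G1) A compact subanalytic set has finitely many components. There is an $\ell$ such that any two points of a component are joined in it by a path whose coordinates each have at most $\ell$ monotone pieces. This follows from triangulation and uniform finiteness [16, Chs. 3 and 8], applied to broken lines in the triangulation.

G2) If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\nu\le C|f_1|$ for some $\nu$. This is the Łojasiewicz inequality [17, Theorem 6.4].

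### A. Analysis of the ODE

Except at trials, the conditional mean of $G$ is $b(S)$, where

$$b_{iq}=p_{iq}(h_{iq}-g),\qquad b^\mu=\nabla_\mu g,\qquad b^\sigma=\nabla_\tau g-K(\sigma-\sigma_L).\tag{3.4}$$

As a Gaussian convolution, $J$ is analytic for $\tau>0$, and each of its derivatives is bounded for $\tau\ge\sigma_L$. Hence $b$ is globally Lipschitz, and it is subanalytic on compact boxes. Let $\mathcal E$ be its zero set.

A *face* $\Sigma$ is the set of states that give probability zero to specified actions. The remaining actions are the *actions of $\Sigma$*.

*Lemma 3.1:* Let $w=g-\frac K2|\tau-\sigma_L|^2$. For some $A>0$, the function $V=w-A|b^\sigma|^2$ has the following properties.

1) Along solutions of $\dot S=b(S)$, $\dot V\ge c|b|^2$ almost everywhere.
2) If $(P,\mu)$ is frozen and $\dot\sigma=b^\sigma$, then $\dot V\ge c|b^\sigma|^2$ and $\dot w\ge0$ almost everywhere.
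3) $\mathcal E$ is compact, and $V$ is constant on each of its finitely many components.

The correction term in $V$ is modeled on the merit functions used for normal maps [18].

*Proof:* Put $X=(P,\mu,\tau)$. Almost everywhere, $\dot\tau_j$ equals $b^\sigma_j$ if $\sigma_j>\sigma_L$ and equals zero otherwise. Therefore

$$\dot w=\sum_{i,q}p_{iq}(h_{iq}-g)^2+|\dot\mu|^2+|\dot\tau|^2\ge|\dot X|^2.$$

Let $L>0$ be a Lipschitz constant of $\nabla_\tau g$. Since $\dot b^\sigma=\frac d{dt}\nabla_\tau g-Kb^\sigma$,

$$\tfrac d{dt}|b^\sigma|^2\le-K|b^\sigma|^2+L^2|\dot X|^2/K.$$

With $A=K/(2L^2)$ we get $\dot V\ge\frac12|\dot X|^2+AK|b^\sigma|^2$. This proves 1), and the same calculation proves 2).

By B2), $\partial g/\partial\mu_j=\tau_j^{-2}E[F(a,x)(x_j-\mu_j)]$ is nonzero when $\mu_j$ is outside the range of the cube. The equation $b^\sigma=0$ bounds $\sigma$. Thus $\mathcal E$ is compact, and by G1) its components are connected by Lipschitz paths. On such a path $V=w$, and almost everywhere

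$$\dot w=\sum_{i,q}(h_{iq}-g)\dot p_{iq}+\nabla_\mu g\cdot\dot\mu+\sum_j\big(\partial_{\tau_j}g-K(\tau_j-\sigma_L)\big)\dot\tau_j.$$

Every term vanishes. Indeed, a coefficient can be nonzero only if its variable is at its lower bound, where the derivative of that variable is zero. ∎

*Lemma 3.2:* Let $Z\subset\mathcal E\cap\Sigma$ be nonempty and compact, with $V=V_*$ on $Z$. Suppose that $V<V_*$ on $U\setminus Z$ for some compact neighborhood $U$ of $Z$ in $\Sigma$. Then at every point of $Z$ we have $\tau=\sigma_L$, and $\mu$ is a local maximum of $g(P,\cdot,\sigma_L)$. Moreover, $Z$ contains a corner.

*Proof:* Take $(P^*,\mu^*,\sigma^*)\in Z$. Let $(P,\mu)$ be a nearby pair in the same face with

$$g(P,\mu,\tau^*)\ge g(P^*,\mu^*,\tau^*).\tag{3.5}$$

Start the frozen flow of Lemma 3.1 at $(P,\mu,\sigma^*)$. Its initial value of $V$ exceeds all values on the relative boundary of $U$, so it stays in $U$. It therefore has a limit point with $b^\sigma=0$. There $V=w\ge V_*$, by (3.5) and $\dot w\ge0$. So this limit point lies in $Z$, and equality holds in (3.5).

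It follows that $(P^*,\mu^*)$ is a local maximum of $g(\cdot,\cdot,\tau^*)$ on the face. The heat equation gives $\partial_{\tau_j}g=\tau_j\partial^2_{\mu_j}g\le0$ there. Hence $b^\sigma=0$ implies $\tau^*=\sigma_L$.

The argument also shows that the projection of $Z$ to $(P,\mu)$ is relatively open in the subset $\{g(\cdot,\cdot,\sigma_L)\ge V_*\}$ of the face. Being compact, the projection contains every path in that subset which starts in it. Since $g$ is affine in each $p_i$, we can move $p_1,\dots,p_N$ in turn to vertices of the face without decreasing $g$. The endpoint gives a corner in $Z$. ∎

### B. The Iterates Near the Equilibria

A *block* consists of $1/\lambda$ consecutive plays of an epoch. Its *error* is the largest distance between its $l$th iterate and the ODE solution at time $l\lambda$ from the same starting state.

The differences $G-E[G\mid\text{past}]$ are bounded by $C(1+|z|^2)$ at every state. Let $\xi$ be $\lambda$ times the largest norm of their partial sums over a block. Bernstein's maximal inequality gives

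$$\mathrm{Prob}(\xi>t\mid\text{past})\le Ce^{-ct^2/\lambda},\qquad0<t\le1.\tag{3.6}$$

For blocks starting in a fixed bounded set, Gronwall's inequality bounds the error by $C(\xi+\lambda)$. A trial contributes only $O(\lambda)$. Also, $|b|$ changes by at most a constant factor along the ODE in unit time. Thus a block from $S$ to $S'$ with error $e\le1$ stays within $C|b(S)|+e$ of $S$, and

$$V(S')\ge V(S)+c|b(S)|^2-Ce.\tag{3.7}$$

The next result is an application of the usual ODE method [19].

*Theorem 3.1:* Almost surely, $S(k)$ is bounded and its limit set is a connected subset of $\mathcal E$.

*Proof:* Divide the epochs into blocks. By (2.3), (3.6), and Borel–Cantelli, $\xi\to0$. Similarly, $\lambda\sum(1+|z|^2)\le M+2$ over every late block. Over such a block, (2.2) contracts $|\sigma_j-\sigma_L|$ by a factor at most $e^{-K}$ and adds at most $C$. The amount added within the block is bounded in the same way. So $\sigma$ is bounded.

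When $\mu$ is outside the cube, $r'=0$, and $r>0$ only if $x$ is in the cube. Once $\lambda\le\sigma_L^2$, the new $\mu_j$ is then a convex combination of $\mu_j$ and $x_j$, so $\|\mu\|_\infty$ does not increase. Steps from inside the cube tend to zero. Thus $S(k)$ is bounded, and the block errors and the increments tend to zero.

Consider $V$ at block boundaries. By (3.7), it crosses any compact interval disjoint from $V(\mathcal E)$ downward only finitely often. Since $V(\mathcal E)$ is finite, these values converge. Now (3.7) gives $b\to0$ at block boundaries, and hence at all instants. A bounded sequence with vanishing increments has a connected limit set. ∎

Fix a component $\mathcal E_*$ of $\mathcal E$. Let $V_*$ be its value and $\Omega_*$ the event that $S(k)$ approaches it. It suffices to prove our claims almost surely on $\Omega_*$.

Choose a box $\mathcal K_0=\{\|\mu\|_\infty,\|\sigma\|_\infty\le R\}$ containing all states within distance $2$ of $\mathcal E$. On $\mathcal K_0$ we have $J\ge c$. Consequently $r\ge c$ with probability at least $c$, whichever tuple is played.

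For each face $\Sigma$, consider the components $Z$ of $\{V\ge V_*\}\cap\Sigma\cap\mathcal K_0$ that meet $\mathcal E_*$. Give each a *target*:

- If $Z\not\subset\mathcal E_*$, choose a point of $Z\setminus\mathcal E_*$.
- If $Z\subset\mathcal E_*$, then Lemma 3.2 applies, and we choose a corner in $Z$.

Let $\mathcal Y$ be the finite set of targets of the second kind. Let $Q$ be the closed $\rho$-neighborhood of $\mathcal E_*$. We take $\rho<1$ so small that the other components of $\mathcal E$ and the targets of the first kind are more than $3\rho$ from $\mathcal E_*$. On $\Omega_*$ the state eventually stays in $Q$.

By G2), there is $\nu\ge2$ such that, for every face,

$$\mathrm{dist}(S,\mathcal E\cap\Sigma)^\nu\le C|b(S)|,\qquad S\in\Sigma\cap\mathcal K_0,\tag{3.8}$$

where the distance to an empty set is read as $1$. In particular, $|b|^2\ge c|V-V_*|^{2\nu}$ on $Q$. We use the scales

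$$\zeta=\lambda^{1/3},\qquad\delta=\lambda^{1/10},\qquad s=\delta^{1/(4\nu)}.$$

Call a block *good* if its error is at most $\zeta$. By (3.6), a block starting in $Q$ fails to be good with probability at most $C\exp(-c\lambda^{-1/3})$.

*Lemma 3.3:* Consider at least $\lambda^{-1/2}$ consecutive good blocks, all starting in $Q$. Then

1) one of them starts at a state with $|b|^2\le C\zeta$;
2) at the start of the first, $V\le V_*+C\lambda^{1/(6\nu)}$;
3) at the end of the last, $V\ge V_*-C\lambda^{1/(6\nu)}$.

*Proof:* Since $V$ is bounded on $\mathcal K_0$, it cannot rise by $\zeta$ in every one of these blocks. Together with (3.7), this gives 1). For a suitable $C_1$, a block starting outside the band $|V-V_*|\le C_1\zeta^{1/(2\nu)}$ raises $V$ by at least $\zeta$. A block starting inside the band lowers $V$ by at most $C\zeta$. These two facts give 2) and 3). ∎

### C. Absorption at a Corner

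The three lemmas below concern plays with a constant step size and no trial. The first lets us discard improbable actions.

*Lemma 3.4:* Suppose that the actions outside a face $\Sigma$ have total probability $m\le1/2$ at $S$. Let $\bar S\in\Sigma$ be obtained by deleting them and renormalizing.

1) Any set of histories of $t$ plays is at least $(1-m)^{Nt}$ times as probable from $S$ as from $\bar S$. Along a common history, the two states remain within $Cm$.
2) The two histories can be coupled to agree until the exit from $\mathcal K_0$, except with probability $Cm/\lambda$.
3) Suppose $\Sigma=\{m_a=0\}$. With probability at least $\frac12\exp(-Cm\lambda^{-1}\log\lambda^{-1})$, the process from $S$ leaves $\mathcal K_0$ or attains $m_a\le\lambda^2$ within $C\lambda^{-1}\log\lambda^{-1}$ plays.

*Proof:* Along a common history the CALA states agree, and

$$P(k)-\bar P(k)=\pi_k(P-\bar P),\qquad\pi_k=\prod_{l<k}(1-\lambda r(l)).$$

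The inequalities $p_{iq}\ge(1-m)\bar p_{iq}$ are preserved by (2.1). This proves 1).

For the process from $\bar S$, the expectation of $\pi_k$ on the event of no earlier exit is at most $(1-c\lambda)^k$. The two laws of play $k$ differ in total variation by at most $m\pi_k$. Summing over $k$ proves 2).

For 3), take $t$ of order $\lambda^{-1}\log\lambda^{-1}$ with $(1-c\lambda)^t\le\lambda^3$. From $\bar S$, with probability at least $1/2$, either there is an exit or $\pi_t\le\lambda^2$. Now apply 1). ∎

We next change the law of the plays, as in large deviation lower bounds [20], [21]. The noise degenerates as an action probability approaches zero, so the estimate must be uniform in these probabilities.

*Lemma 3.5:* Let $S\in\Sigma\cap\mathcal K_0$ give positive probability to every action of $\Sigma$, and let $|b(S)|\le2s^2$. Let $d$ be tangent to $\Sigma$, with $|d_{iq}|\le sp_{iq}$ and $|d^\mu|,|d^\sigma|\le s$. Then there is a law for one play under which $G$ has mean $d$, and whose density $D$ with respect to the true law satisfies $D\le C$ and $E(D-1)^2\le Cs^2$.

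*Proof:* On the tangent space of $\Sigma$ define the norm

$$\|u\|=\sum_{i,q}p_{iq}|u_{iq}-u_i\cdot p_i|+|u^\mu|+|u^\sigma|.$$

We first show that

$$E|u\cdot G-t|\ge c\|u\|\qquad\text{for every }t\in\Re.\tag{3.9}$$

Put $\alpha(a)=\sum_i(u_{ia_i}-u_i\cdot p_i)$ and $\chi(z)=\sum_j[u^\mu_jz_j+u^\sigma_j(z_j^2-1)]/\tau_j$. Both have mean zero. Conditioning on $a_i$ shows that $E|\alpha|\ge\sum_qp_{iq}|u_{iq}-u_i\cdot p_i|$ for each $i$. After the deterministic part of $G$ is absorbed into $t$, Jensen's inequality bounds the left side of (3.9) below by

$$E\big|F(a,x)(\alpha+\chi)-F(a,\mu)\chi-t\big|.$$

Let $M\ge1$. Fix $a$ and treat $f=F(a,\mu)\in[0,1]$ as a parameter. The expectation over $z$ is a seminorm in $(\alpha,u^\mu,u^\sigma,t)$, and it depends continuously on $(f,\mu,\tau)$. Suppose it vanishes. The polynomial $f\chi+t$ then vanishes when $x$ is outside the cube, and hence identically, so $t=0$. By B2), $\alpha+\chi$ vanishes on a set of positive measure, so $\alpha=0$ and $\chi\equiv0$. The seminorm is thus a norm. By compactness it is at least $c(|\alpha|+|u^\mu|+|u^\sigma|)$. Averaging over $a$ gives (3.9).

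For $M=0$, we have $E|F\alpha-t|\ge cE|\alpha-t/F|\ge c|t|$, because $E\alpha=0$. The triangle inequality then gives $E|F\alpha-t|\ge cE|\alpha|$, and (3.9) follows.

Now draw the actions from $\tilde p_{iq}\propto p_{iq}g/h_{iq}$, leaving the update formulas unchanged. The density $D_1$ of this law lies in $[c,C]$. Since $\sum_qp_{iq}|g/h_{iq}-1|\le C|b|$, the normalizing constants are $1+O(s^2)$ and $E|D_1-1|\le Cs^2$. Marking quantities under this law by a tilde, we get

$$\tilde EG_{iq}=\tilde p_{iq}\tilde h_{iq}-p_{iq}\tilde g=O(s^2)p_{iq}.$$

The other components of $\tilde EG$ are $O(s^2)$. Thus $d'=d-\tilde EG$ satisfies $|u\cdot d'|\le Cs\|u\|$.

Let $G'=G-\tilde EG$. Since $D_1\ge c$, (3.9) also holds for $\tilde E$. For a large constant $C_1$, the function

$$u\mapsto C_1s\,\tilde E\log\cosh(u\cdot G')-u\cdot d'$$

is therefore strictly convex and coercive. Its minimizer is unique and so depends measurably on $(S,d)$. At the minimizer, $\psi=C_1s\tanh(u\cdot G')$ satisfies $\tilde E[\psi G']=d'$. The density $D=D_1(1+\psi-\tilde E\psi)$ has the required mean. Its bounds follow from $|\psi|\le C_1s$ and the bounds on $D_1$. ∎

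*Lemma 3.6:* Let $\Gamma$ be a path in $\Sigma\cap\mathcal K_0$ whose coordinates have a bounded number of monotone pieces. Suppose that on $\Gamma$ every action of $\Sigma$ has probability at least $\delta^2$, and $|b|\le\frac32s^2$. Start the algorithm at the initial point of $\Gamma$. For some $t\le C(s\lambda)^{-1}\log\lambda^{-1}$, the state $S(t)$ is within $\zeta$ of the endpoint with probability at least $\exp(-Cs\lambda^{-1}\log\lambda^{-1})$.

*Proof:* The total variation of $\mu$, $\sigma$, and the logarithms of the probabilities of the actions of $\Sigma$ is at most $C\log\lambda^{-1}$. Choose points $\Gamma_0,\dots,\Gamma_t$ along the path at which these quantities change successively by at most $c\lambda s$. Since $\zeta\ll\delta^2$, Lemma 3.5 applies with $d=(\Gamma_{k+1}-\Gamma_k)/\lambda$ at every state of $\Sigma$ within $\zeta$ of $\Gamma_k$. These states are in $\mathcal K_0$ by (3.8).

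Use the changed law until $|S(k)-\Gamma_k|>\zeta$, and the true law afterward. The stopped difference $S(k)-\Gamma_k$ is then a martingale. By Doob's inequality it exceeds $\zeta$ with probability at most $C\lambda^2t/\zeta^2=o(1)$.

The relative entropy $H$ of the changed law is at most $Cs^2t$, since $E[D\log D]\le E(D-1)^2$. An event with probability at least $1/2$ under the changed law has true probability at least $\exp(-2H-2\log2)$. ∎

*Theorem 3.2:* Almost surely on $\Omega_*$, every late epoch passes within $C\delta$ of $\mathcal Y$ and ends with $m_a\le\lambda^2$ for some $a$.

*Proof:* Let $\eta=1/(50\nu)$. We claim that, from any state in $Q$, one of two things happens within $\lambda^{-2}$ plays with probability at least $\exp(-\lambda^{\eta-1})$. Either the state leaves $Q$, or it comes within $C\delta$ of $\mathcal Y$ and then attains $m_a\le\lambda^2$.

By Lemma 3.3, with probability at least $1/2$, in $O(\lambda^{-3/2})$ plays the process leaves $Q$ or reaches $S\in Q$ with $|b(S)|\le\delta$. Let $\Sigma$ retain the actions whose probability at $S$ is at least $\delta$, and form $\bar S$ as in Lemma 3.4. Then $|b(\bar S)|\le C\delta$. By (3.8), some $S^\circ\in\mathcal E\cap\Sigma$ is within $Cs^4$ of $\bar S$. The choice of $\rho$ puts $S^\circ$ in $\mathcal E_*$, and so in one of the components $Z$ for $\Sigma$.

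Follow the segment from $\bar S$ to $S^\circ$, and then a path in $Z$, given by G1), to its target. Stop earlier if $|b|$ reaches $s^2$. On the segment $|b|\le Cs^4$, so the endpoint $S'$ lies in $Z$.

Replace this path $\Gamma$ by $(1-\delta)\Gamma+\delta\bar S$. The new path starts at $\bar S$ and satisfies the hypotheses of Lemma 3.6. That lemma and part 1) of Lemma 3.4 bring the actual state within $C\delta$ of $S'$ with probability at least $\exp(-Cs\lambda^{-1}\log\lambda^{-1})$. There are three cases.

- If $S'$ is a target of the first kind, the state has left $Q$.
- If $S'\in\mathcal Y$, apply part 3) of Lemma 3.4 with $m\le C\delta$.
- Otherwise $|b(S')|=s^2$ and $V(S')\ge V_*$. By (3.7) and $\delta\ll s^4$, one good block raises $V$ above $V_*+cs^4$. Since $s^4\gg\lambda^{1/(6\nu)}$, part 2) of Lemma 3.3 shows that the state leaves $Q$ in $O(\lambda^{-3/2})$ plays with probability at least $1/2$.

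As $s=\lambda^{1/(40\nu)}$, multiplying the probabilities proves the claim.

The probability that epoch $n$ stays in $Q$ without a success is therefore at most

$$\exp\big(-\lfloor(T_n-1)\lambda_n^2\rfloor\exp(-\lambda_n^{\eta-1})\big),$$

which is summable by (2.3). After the first success, $m_a$ can increase only if an action outside $a$ is played. By part 2) of Lemma 3.4, this happens in the rest of the epoch, before an exit from $Q$, with probability at most $C\lambda_n$. Borel–Cantelli completes the proof. ∎

## IV. Convergence to Pure Maximal Points

Let $S_n$ be the state at the start of epoch $n$, and put $\Delta_n=\Delta(S_n)$.

*Theorem 4.1:* Assume B1), B2), and (2.3). For every initial state and all $K,\sigma_L>0$, there is almost surely a tuple $a^*$ with the following properties.

1) $p_i(k)\to e_{a_i^*}$ for every $i$. For every $\epsilon>0$, only $O((\log k)^\epsilon)$ of the first $k$ plays use a tuple other than $a^*$.
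2) $\tau(k)\to\sigma_L$. The sequence $\mu(k)$ is bounded, and each of its limit points is a local maximum of $J(a^*,\cdot,\sigma_L)$.
3) $\sum_n\Delta_n<\infty$, and every limit point of $(S_n)$ is a pure maximal point.
4) If each $J(a,\cdot,\sigma_L)$ has finitely many local maxima, then $S(k)$ converges to a single pure maximal point. This hypothesis always holds when $M\le1$.

*Proof:* We work on $\Omega_*$. Fix $0<\gamma\le1/(70\nu)$, write $\lambda=\lambda_n$, and let $t_n=\lceil\lambda^{-1-3\gamma}\rceil$. Let $B_n$ be the ball of radius $\lambda^{2\gamma}$ about $S_n$. Call epoch $n$ *quiet* if the state stays in $B_n$ through the trial and the next $t_n$ plays.

*Step 1: Every late epoch is quiet.* By Borel–Cantelli, the first and last $1/\lambda$ blocks of every late epoch are good. Apply Lemma 3.3 on both sides of each boundary of the first $\lceil\lambda^{-1/2}\rceil$ blocks. The change of step size between epochs affects only the constants. At these boundaries we obtain $|V-V_*|\le C\lambda^{1/(6\nu)}$.

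By (3.7), each of these blocks starts with $|b|\le C\lambda^{1/(12\nu)}$, and so moves the state by at most $C\lambda^{1/(12\nu)}$. The total movement in $t_n+1$ plays is at most $C\lambda^{1/(12\nu)-3\gamma}\le\lambda^{2\gamma}$.

For the next two steps, fix an action $q$ of FALA $i$, and put $y=p_{iq}/\lambda$ and $\kappa=h_{iq}-g$. At a play in $\mathcal K_0$ other than a trial, the increment $y'-y=r(I\{a_i=q\}-p_{iq})$ satisfies

$$|y'-y|\le1,\qquad E(y'-y)=\lambda\kappa y,\qquad E(y'-y)^2\le\lambda y.\tag{4.10}$$

If $p_{iq}\le1/2$, then also $E(y'-y)^2\ge c\lambda y$. Let $y_l$ be the value of $y$ at $l$ plays after the trial.

*Step 2: The gaps $\Delta_n$ are summable.* Suppose $S_n\in Q$ and $\Delta_n\ge\lambda^\gamma$, and take an action attaining $\Delta_n$. With probability at least $c$, the trial gives $y_0\ge c$. On $B_n$ we have $\kappa\ge\Delta_n/2$. For $0<\theta\le\Delta_n/4$, (4.10) therefore gives

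$$Ee^{-\theta y'}\le e^{-\theta y}\big(1-\theta\lambda y\Delta_n/2+\theta^2\lambda y\big)\le\exp\big(-\theta y(1+\lambda\Delta_n/4)\big).$$

Put $\theta_l=(\Delta_n/4)(1+\lambda\Delta_n/4)^{-l}$. Then $e^{-\theta_ly_l}$ is a supermartingale until the state leaves $B_n$. Since $y\le1/\lambda$, the conditional probability of a quiet epoch after such a trial is at most

$$\exp(\theta_{t_n}/\lambda-c\Delta_n).$$

Here $\theta_{t_n}/\lambda\le\lambda^{-1}\exp(-c\lambda^{-2\gamma})=o(\lambda^\gamma)$. So, given the past, the epoch fails to be quiet with probability at least $c\Delta_n$.

By Step 1 and Lévy's lemma, the terms with $\Delta_n\ge\lambda_n^\gamma$ have a finite sum. So do the remaining terms, since $\sum_n\lambda_n^\gamma<\infty$.

*Step 3: The effect of a late trial dies out.* Suppose that $S_n\in Q$, that $m_a(S_n)\le4\lambda^2$, and that $\Delta_n$ is below a small constant. By Theorem 3.2 and Step 2, this holds for all large $n$, with some $a=a^{(n)}$.

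Fix $q\ne a_i$. Then $y_0\le2$, and on $B_n$ we have $\kappa\le\omega:=\Delta_n+\lambda^\gamma$. Put $H=c_1/\omega$ and $f(y)=y-y^2/(4H)$. We choose the constant $c_1$ so small that, for states in $B_n$ with $y<H$,

$$Ef(y')-f(y)\le\lambda\omega y-\frac{c\lambda y}{4H}\le-\lambda\omega y.$$

Since $\omega$ is small, we may assume $H\ge3$.

Let $T$ be the first $l$ at which $y_l\ge H$, or $y_l\le\lambda^\gamma$, or the state is outside $B_n$, or $l=t_n$. As $y_T\le2H$, we have $f(y_T)\ge y_T/2$. Optional stopping yields

$$\mathrm{Prob}(y_T\ge H)\le C\omega,\qquad E\sum_{l<T}\lambda y_l\le2/\omega\le2\lambda^{-\gamma}.\tag{4.11}$$

The expectation in (4.11) is the expected number of plays of $q$ between the trial and $T$. It is also at least $\lambda^{1+\gamma}ET$. By Markov's inequality, outside an event of probability $4\lambda^\gamma$ we have $T<t_n$, and $q$ is played at most $\lambda^{-2\gamma}$ times in this interval.

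If $y_T\le\lambda^\gamma$, apply part 2) of Lemma 3.4 to the face that omits $q$. It shows that $q$ is played again in this epoch, before an exit from $\mathcal K_0$, with probability at most $C\lambda^\gamma$.

The exceptional events have total conditional probability at most $C(\Delta_n+\lambda_n^\gamma)$. By Step 2 and Lévy's lemma they occur finitely often. Step 1 excludes an exit from $B_n$. Thus, in every late epoch, each action outside $a^{(n)}$ is played at most $1+\lambda_n^{-2\gamma}$ times.

*Step 4: Conclusion.* A play raises a probability by at most $\lambda$. Hence $m_{a^{(n)}}\le C\lambda_n^{1-2\gamma}$ throughout every late epoch. It follows that $a^{(n)}$ is eventually a constant $a^*$, and $m_{a^*}(S(k))\to0$.

For $k$ in a late epoch $n$, (2.3) gives $\log k\ge2^{(n-1)/2}$. The number of plays of other tuples up to $k$ is therefore $O(2^{2\gamma n})=O((\log k)^{4\gamma})$. Letting $\gamma\to0$ along a sequence proves 1).

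The limit set of $S(k)$ is a connected subset of $\mathcal E_*\cap\{m_{a^*}=0\}$. By Theorem 3.2 it contains a point of $\mathcal Y$. This point is the target of a component $Z\subset\mathcal E_*$ in some face, and that face contains $\{m_{a^*}=0\}$. By connectedness the whole limit set lies in $Z$. Lemma 3.2 now gives 2), and Step 2 gives 3).

Under the hypothesis of 4), the limit set of $\mu(k)$ is finite and connected, so it is one point. The equation $b^\sigma=0$, with $\tau=\sigma_L$, then determines $\sigma$. Thus $S(k)$ converges, and its limit is a pure maximal point by 3). For $M=1$, the function $J(a,\cdot,\sigma_L)$ is analytic and nonconstant, and its critical points lie in a compact interval, so they are finite in number. For $M=0$ the hypothesis is trivial. ∎

*Remark 4.1:* The differentiability assumptions A2) and A3) of [1] have been removed. Only part 4) uses a counterpart of their finiteness assumption A4). It is imposed on the smoothed payoff rather than on $F$, and it allows any ties between tuples. Part 2) gives the exact limit of the standard deviations for every $K$, whereas [1, Theorem 3.2] gives a neighborhood of $\sigma_L$ for large $K$.

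### A. Special Case of Finite Games

For $M=0$ and binary reinforcement, much shorter epochs suffice, and the permissible amount of exploration can be determined exactly. At a *single trial*, one FALA drawn uniformly at random chooses an action uniformly, and the others choose as usual.

*Theorem 4.2:* Let $M=0$, $r\in\{0,1\}$, and $F>0$. Use single trials, any step sizes $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\lambda_n/2\le\lambda_{n+1}\le\lambda_n$, and any epoch lengths $T_n\ge\lambda_n^{-6}$. Then $P(k)$ converges almost surely to a pure Nash equilibrium in every such game if and only if

$$\sum_n\lambda_n<\infty.\tag{4.12}$$

For example, $\lambda_n=2^{-n}$ and $T_n=2^{6n}$ give a step size of order $k^{-1/6}$.

*Proof:* Assume (4.12). We start from a quantitative form of the monotonicity of the expected payoff found by Narendra and Wheeler [22]. Let $F=\sum_IF_I$, over $I\subset\{1,\dots,N\}$, be the orthogonal (Hoeffding) decomposition under $P$. Here $F_I$ depends only on the coordinates in $I$ and has mean zero in each. After a rewarded play of $a$, the new value of $g$ is $\sum_I\lambda^{|I|}F_I(a)$. Hence, except at trials,

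$$E(g'-g)=\sum_{I\ne\emptyset}\lambda^{|I|}EF_I^2\ge\lambda W,\qquad W=\sum_{i,q}p_{iq}(h_{iq}-g)^2.$$

Put $u=\sum_i(1-|p_i|^2)$ and $F_{\min}=\min_aF(a)$. Expanding (2.1) and using Cauchy–Schwarz gives

$$E(u-u')\ge\lambda^2F_{\min}u-2\lambda\sqrt{Wu}\ge\tfrac12\lambda^2F_{\min}u-2W/F_{\min}.$$

Thus $2g/(\lambda F_{\min})-u$ has drift at least $c\lambda^2u$, while its range is $O(1/\lambda)$. The mean time to reach $u\le\lambda^2$ is therefore $O(\lambda^{-5})$. At that time $m_a\le\lambda^2$ for the most probable tuple $a$. By Markov's inequality and Lemma 3.4, each epoch ends with some $m_a\le\lambda^2$, except with probability $C\lambda$.

Consider an epoch starting with $m_a\le4\lambda^2$, whose trial selects action $q$ of FALA $i$. By Lemma 3.4, outside an event of probability $C\lambda$, the state after the trial stays within $C\lambda^2$ of a process that uses only $q$ and the actions of $a$. If $q=a_i$, that process does not move.

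Otherwise, let $p$ be its probability of $q$, and let $D$ be the change in $F$ caused by switching $a_i$ to $q$. Initially $p\le2\lambda$. Its increments have mean $\lambda Dp(1-p)$ and second moment at most $\lambda^2p(1-p)$.

- If $D\le0$, then $p$ is a supermartingale. It reaches any fixed $\theta>0$ with probability at most $2\lambda/\theta$.
- If $D>0$, then $e^{-Dp/\lambda}$ is a supermartingale. A rewarded trial gives $p\ge\lambda$, after which the epoch ends with $p\le\lambda/2$ with probability at most $e^{-D/2}$. So the epoch ends near the improved tuple with probability at least $c$.

By (4.12) and Borel–Cantelli, the tuple selected at the end of an epoch eventually changes only by strict improvements. It is therefore eventually constant. By Lévy's lemma and the second case, this constant tuple is a Nash equilibrium. The first case, applied to a sequence $\theta\to0$, then gives convergence of $P(k)$.

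For the converse, take one FALA with two actions and $r\equiv1$, and fix either action. With probability $1/2$ the trial selects it, giving it probability $p\ge\lambda$. Afterward $p$ is a martingale, and $E[p(1-p)]$ is multiplied by $1-\lambda^2$ at each play. At the end of such an epoch,

$$\mathrm{Prob}(p\ge1/2)\ge Ep-2E[p(1-p)]\ge\lambda/2.$$

If $\sum_n\lambda_n=\infty$, Lévy's lemma shows that each action has probability at least $1/2$ infinitely often. So $P(k)$ does not converge to a corner. ∎

## V. Application to Concept Learning

Consider the conjunctive concepts of [1, Sec. V] over nominal attributes. A concept is a product $\prod_iv_i$ of sets of attribute values. One two-action FALA decides whether each value is included, and the reinforcement is $1$ when the concept agrees with the label of a fresh example. All empty concepts have the same payoff, so this game has ties whatever the distribution of the examples.

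*Corollary 5.1:* Let the target be a nonempty concept $\prod_iv_i^*$. Suppose that every instance $t$ has probability $\pi(t)>0$ and is mislabeled with probability $\epsilon(t)\in(0,1/2)$. Under a schedule of Theorem 4.2 satisfying (4.12), the team converges almost surely to a single concept, which is either the target or empty.

*Proof:* By Theorem 4.2 it suffices to identify the pure equilibria, as is done in [1]. Including $t$ raises $F$ by $\pi(t)(1-2\epsilon(t))$ if $t$ is in the target, and lowers it by that amount otherwise. For a nonempty concept, deleting a value in $v_i\setminus v_i^*$ is therefore a strict improvement. If there is no such value for any $i$, adding a value in $v_i^*\setminus v_i$ is a strict improvement. So the target is the only nonempty equilibrium. ∎

## VI. Discussion

We have shown that the pure behavior observed in [1] holds with probability one, once the step size is decreased and rare trials are added. Ties need no perturbation of the payoff. The sampling noise resolves them, and the trials are too rare to keep reopening them.

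The results have three limits. The schedule (2.3) is slow, and we have proved that power-law steps suffice only for finite games with binary reinforcement. If the local maxima of the smoothed payoff form a continuum, the discrete choice still converges, but the means need not, and the Nash property is asserted only along the epoch boundaries. Finally, as in [1], maximality is local and refers to the payoff smoothed at the fixed scale $\sigma_L$.
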